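# Short Proofs of Safety and Stability for a Nonlinear Adaptive Cruise Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short, self-contained proofs of all six theorems of Karafyllis, Theodosis and Papageorgiou on their nonlinear adaptive cruise controllers. For safe initial states and admissible maneuvers of the leader, safety follows from scalar comparisons. For their subclass of controllers with a fundamental diagram, one dissipation identity gives the $L_2$ string stability estimates with the original constants. Summed over the vehicles, the same identity gives stability on the closure of the safe set. On an open road with a constant admissible leader speed, the equilibrium is globally asymptotically and locally exponentially stable. On a ring-road whose mean spacing exceeds the braking threshold, it is globally exponentially stable. Two original hypotheses are not needed: differentiability of the gain for the open road, and a sector condition for the ring-road.

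## 1. Introduction

An adaptive cruise controller selects the acceleration of a vehicle from its own speed, the speed of its predecessor, and the distance between them. A platoon of such vehicles should avoid collisions, respect the speed limit and settle to a uniform flow. It should also be string stable, meaning that disturbances are not amplified from one vehicle to the next (see [6]).

Karafyllis, Theodosis and Papageorgiou [3] constructed controllers that meet these demands on an open road and on a ring-road. Their main result consists of six theorems, proved by several different methods. Safety is obtained from a barrier function with four singular terms per vehicle. String stability is obtained from a storage function and a variation-of-constants formula. Open-road stability uses a recursively weighted sum of storage functions, a Lyapunov theorem quoted from the literature, and a linearization. Ring-road stability uses a different Lyapunov function and an additional sector condition.

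Later work includes a bidirectional controller [4], general criteria for string stability [5], and a controller based on constant time headway [8]. Uniform spacing bounds and convergence for the related Bando–follow-the-leader model are studied in [2]. We know of no other proof of the theorems of [3]. Our comparisons and theorem numbers refer to the arXiv version of [3].

The proofs given here have the following features:

1. Safety (Theorems 1 and 2 of [3]) needs no barrier function, and comes with a spacing margin that is uniform in time.
2. The $L_2$ estimates (in Theorems 3 and 4 of [3]) follow from one identity. The $L_\infty$ estimate follows from the fact that a gap shrinks while the follower is the faster vehicle.
3. Both stability results (Theorems 5 and 6 of [3]) follow from that same identity by one argument, with no weights, no linearization and no sector condition.

Several ingredients are not ours. The storage function, the decay equation for $v_i-G(s_i)$, and the observation that a vehicle near the safety boundary is already braking fully all come from [3], and we rederive them. A variable of the form $v_i-G(s_i)$ also underlies the follow-the-leader models of [1]. Summing storage functions over an interconnection goes back to [9], and the link between string stability and ring-road stability is classical for linearized models [10]. Scalar comparison, discrete Poincaré inequalities and the rescaling of Lyapunov functions (see [7]) are standard tools. The main new step is to keep a square that is discarded in [3] and to show that it forces convergence on both roads. The only outside results used are local existence, uniqueness and continuous dependence for locally Lipschitz ODEs.

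Section 2 introduces the model and the idea of the proof. Sections 3, 4 and 5 state the results on safety, string stability and stability. Section 6 contains two examples, Section 7 contains all the proofs, and Section 8 concludes.

**Notation.**

* $\Re_+:=[0,+\infty)$, $|\cdot|$ is the Euclidean norm, and $\overline S$ is the closure of a set $S$.
* Symbols such as $s,v,x,w$ without an index denote, when used as states, the vectors with components $i=1,\dots,n$.
* $KL$ is the class of continuous functions $\omega:\Re_+^2\to\Re_+$ that are strictly increasing and zero at zero in the first argument, and non-increasing with limit zero in the second.

## 2. Motivation

The spacings $s_i$ and speeds $v_i$ of $n$ vehicles obey

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=u_i,\qquad i=1,\dots,n. \tag{2.1}$$

On an *open road*, $v_0$ is the speed of the leader and is an input. On a *ring-road*, $v_0=v_n$, so the length $L=\sum_{i=1}^n s_i$ is constant along solutions.

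Let $a,k,v_{\max}>0$ be the minimum distance, the braking gain and the speed limit. A state is *safe* if

$$0<v_i<v_{\max},\qquad s_i>a+k^{-1}\max(0,v_i-v_{i-1}),\qquad i=1,\dots,n. \tag{2.2}$$

The set of safe states is denoted by $D(v_0)$ on the open road and by $D$ on the ring-road. An open-road input $v_0\in C^1(\Re_+)$ is *admissible* if

$$\dot v_0(t)\ge -kv_0(t),\qquad 0<v_0(t)<v_{\max},\qquad\text{for all }t\ge0. \tag{2.3}$$

For an equilibrium $s_i\equiv s^*$, $v_i\equiv v^*$, write

$$\xi:=(s_1-s^*,\dots,s_n-s^*,v_1-v^*,\dots,v_n-v^*).$$

On a positively invariant set $\Omega$, the equilibrium is *globally asymptotically stable* if $|\xi(t)|\le\omega(|\xi(0)|,t)$ for some $\omega\in KL$ and all solutions in $\Omega$. It is *globally exponentially stable* if $\omega(r,t)=Mre^{-ct}$ can be taken, with $M,c>0$. It is *locally exponentially stable* if the latter estimate holds whenever $|\xi(0)|$ is small enough.

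The idea of the stability proof is as follows. With $x_i=v_i-v^*$, an $L_2$ string stability estimate comes from a storage function whose derivative is at most $kx_{i-1}^2-kx_i^2$, up to an error. Around a ring these terms cancel, and no decay seems to remain. However, the exact derivative also contains the term $-k(x_{i-1}-x_i)^2$. These squares survive the summation, and they control the speed deviations.

## 3. Safe Operation of Platoons

We first consider the general controller

$$u_i=f(s_i)+g(s_i)v_{i-1}-\kappa(s_i)v_i. \tag{3.1}$$

**Theorem 1 (Safe Operation on Both Roads):** *Let $f,g,\kappa:\Re\to\Re$ be locally Lipschitz, and let $\lambda>a$ satisfy $v_{\max}<k(\lambda-a)$. Suppose that*

$$0\le g(s)<\kappa(s)\le k,\qquad 0\le f(s)\le(\kappa(s)-g(s))v_{\max},\qquad\text{for all }s\ge a, \tag{3.2}$$

$$f(s)=g(s)=0,\qquad \kappa(s)=k,\qquad\text{for all }s\in[a,\lambda]. \tag{3.3}$$

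*Consider (2.1), (3.1) on a ring-road, or on an open road with an admissible input. For every safe initial state there is a unique solution, which is defined and safe for all $t\ge0$. Moreover,*

$$s_i(t)\ge m_i:=\min\Big(s_i(0),\ s_i(0)+\frac{v_{i-1}(0)-v_i(0)}{k},\ \lambda-\frac{v_{\max}}k\Big)>a. \tag{3.4}$$

This contains Theorems 1 and 2 of [3]. We call $\lambda$ the braking threshold, since $u_i=-kv_i$ for $s_i\in[a,\lambda]$.

## 4. String Stability and Fundamental Diagram

From now on, $g:\Re\to\Re_+$ is locally Lipschitz, and there are constants $k>g_{\max}>0$ and $\lambda>a>0$ such that

$$0<g(s)\le g_{\max},\qquad\text{for all }s>\lambda, \tag{4.1}$$

$$v_{\max}:=\int_a^{+\infty}g(l)\,dl<k(\lambda-a), \tag{4.2}$$

$$g(s)=0,\qquad\text{for all }s\in[a,\lambda]. \tag{4.3}$$

The controller is

$$u_i=(k-g(s_i))G(s_i)+g(s_i)v_{i-1}-kv_i,\qquad G(s):=\int_a^sg(l)\,dl. \tag{4.4}$$

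Each $v^*\in(0,v_{\max})$ equals $G(s^*)$ for a unique $s^*>\lambda$. For such a pair and for $q>0$, set $\sigma:=k-g_{\max}$ and

$$x_i:=v_i-v^*,\qquad y_i:=G(s_i)-v^*,\qquad w_i:=x_i-y_i=v_i-G(s_i), \tag{4.5}$$

$$E_i:=x_i^2+P(s_i)+\frac{w_i^2}{2q},\qquad P(s):=2\int_{s^*}^s(k-g(z))(G(z)-v^*)\,dz. \tag{4.6}$$

We also put $x_0:=v_0-v^*$. On $[a,+\infty)$ the function $G(s)-v^*$ has the sign of $s-s^*$, so $P(s)>0$ there for $s\ne s^*$.

**Theorem 2 (String Stability and Fundamental Diagram on Both Roads):** *Assume (4.1)–(4.3) and let $v^*\in(0,v_{\max})$. Consider (2.1), (4.4) on a ring-road, or on an open road with an admissible input. For every safe initial state there is a unique solution, which is defined and safe for all $t\ge0$. For all $t\ge0$, $q>0$ and $i=1,\dots,n$, it satisfies*

$$\int_0^tx_i^2\,d\tau\le(1+q)\int_0^tx_{i-1}^2\,d\tau+\frac{E_i(0)}k, \tag{4.7}$$

$$\int_0^ty_i^2\,d\tau\le\frac{2qk+\sigma}{\sigma}\left((1+2q)\int_0^tx_{i-1}^2\,d\tau+\frac{E_i(0)}k\right), \tag{4.8}$$

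$$|x_i(t)|\le2|x_i(0)|+|y_i(0)|+\sup_{0\le\tau\le t}|x_{i-1}(\tau)|, \tag{4.9}$$

$$\sum_{i=1}^n|w_i(t)|\le e^{-\sigma t}\sum_{i=1}^n|w_i(0)|. \tag{4.10}$$

The quantity $x_i^2+P(s_i)$ is the function $W(s_i,v_i)$ of [3]. Thus (4.7)–(4.10) are exactly the estimates with the same numbers in Theorems 3 and 4 of [3]. They express $L_2$ and $L_\infty$ string stability, and exponential attraction to the fundamental diagram $v=G(s)$.

## 5. Stability

A single estimate covers both roads.

**Theorem 3 (Stability on Both Roads):** *Assume (4.1)–(4.3) and consider (2.1), (4.4) in one of the following cases.*

*(a) Open road: $v_0\equiv v^*\in(0,v_{\max})$, $G(s^*)=v^*$ and $\Omega:=\overline{D(v^*)}$.*

*(b) Ring-road: $L>n\lambda$, $s^*=L/n$, $v^*=G(s^*)$ and $\Omega:=\overline D\cap\{\sum_{i=1}^n s_i=L\}$.*

*Then solutions starting in $\Omega$ exist and remain in $\Omega$ for all $t\ge0$. There are constants $C,c>0$ such that all of them satisfy*

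$$|\xi(t)|\le C|\xi(0)|\exp\big(C|\xi(0)|^2-ct\big),\qquad\text{for all }t\ge0. \tag{5.1}$$

*In particular, the equilibrium is globally asymptotically and locally exponentially stable in case (a), and globally exponentially stable in case (b).*

The constants may depend on $n$, the controller and the equilibrium. Case (a) contains Theorem 5 of [3], where local exponential stability is obtained for $g$ of class $C^1$ near $s^*$. Case (b) contains Theorem 6 of [3], which also assumes that there are $p>0$ and $M\in(0,p\mu_n/4)$ with

$$|G(s)-v^*-p(s-s^*)|\le M|s-s^*|,\qquad\text{for all }s\in[a,L-(n-1)a]. \tag{5.2}$$

Here $\mu_n=4\sin^2(\pi/n)$ is the spectral gap of the $n$-cycle. Exponential convergence with a state-dependent prefactor is derived in [4, Theorem 1] from local exponential and uniform global asymptotic stability. We go the other way and prove (5.1) directly.

## 6. Illustrative Examples

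**Example 1 (The sector condition excludes long rings).** Since $G(a)=G(\lambda)=0$, condition (5.2) at $s=a$ and at $s=\lambda$ gives

$$(p-M)(s^*-a)\le v^*\le(p+M)(s^*-\lambda).$$

Hence it requires

$$\frac{\lambda-a}{2s^*-a-\lambda}\le\frac Mp<\sin^2\frac\pi n.$$

For any controller (4.4) and any fixed mean spacing $s^*>\lambda$, this fails for all large $n$. With the values $a=5$, $\lambda=7.1$, $s^*=10.75$ of the four-vehicle ring in [3], it fails for every $n\ge7$. Theorem 3 applies for every $n$.

**Example 2 (Exponential stability is not global on an open road).** Start at the equilibrium, except that $s_1(0)=s^*+R$ with $R>0$. Since $|\dot s_1|\le v_{\max}$, we have $|\xi(t)|\ge|\xi(0)|/2$ at $t=R/(2v_{\max})$. As $R$ is arbitrary, the factor $\exp(C|\xi(0)|^2)$ in (5.1) cannot be replaced by a constant in case (a).

## 7. Proofs of Main Results

**Proof of Theorem 1:** The inequalities (2.2) are strict, so the unique local solution is safe on a maximal interval $[0,T)$ with $T>0$. On this interval put $U_i:=\dot v_i+kv_i$. For $i\ge1$,

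$$U_i=f(s_i)+g(s_i)v_{i-1}+(k-\kappa(s_i))v_i,$$

so (3.2) and (3.3) give

$$0\le U_i\le kv_{\max},\qquad U_i=0\ \text{ whenever }s_i\le\lambda. \tag{7.1}$$

Also $U_0\ge0$, by (2.3) on the open road and by $U_0=U_n$ on the ring-road. By (7.1), the functions $e^{kt}v_i$ and $e^{kt}(v_{\max}-v_i)$ are non-decreasing for $i\ge1$.

Let $z_i:=s_i+(v_{i-1}-v_i)/k$. The spacing condition in (2.2) says that $s_i>a$ and $z_i>a$. We have

$$k\dot z_i=U_{i-1}-U_i,\qquad \dot s_i=k(z_i-s_i).$$

If $z_i<m_i$, then $s_i<m_i+v_{\max}/k\le\lambda$, so $U_i=0$ and $\dot z_i\ge0$. Thus $z_i$ cannot fall below $m_i$. Consequently $\dot s_i>0$ whenever $s_i<m_i$, so $s_i$ cannot fall below $m_i$ either.

Suppose $T<+\infty$. The derivatives $\dot s_i,\dot v_i$ are bounded, so the state has a limit at $T$. By the monotonicity and the bounds just proved, this limit is safe. The solution then remains safe beyond $T$, a contradiction. ◁

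**Proof of Theorem 2:** Theorem 1 applies with $f=(k-g)G$ and $\kappa\equiv k$, because $0\le G\le v_{\max}$ on $[a,+\infty)$. It remains to prove the estimates. The computations below use only that $s_i\ge a$.

Put $h_i:=k-g(s_i)\in[\sigma,k]$. By (4.4) and (4.5),

$$\dot x_i=g(s_i)\dot s_i-h_iw_i,\qquad \dot y_i=g(s_i)\dot s_i,\qquad\text{hence}\qquad \dot w_i=-h_iw_i. \tag{7.2}$$

So $w_i$ moves monotonically towards zero at rate at least $\sigma$, which proves (4.10).

Using $y_i=x_i-w_i$ and $x_{i-1}=x_i+\dot s_i$, we get

$$\frac12\frac d{dt}\big(x_i^2+P(s_i)\big)=x_i\big(g(s_i)\dot s_i-h_iw_i\big)+h_i(x_i-w_i)\dot s_i=kx_i\dot s_i-h_iw_ix_{i-1}.$$

Since $2x_i\dot s_i=x_{i-1}^2-x_i^2-\dot s_i^2$, this gives the dissipation identity

$$\dot E_i=kx_{i-1}^2-kx_i^2-k\dot s_i^2-h_i\Big(2w_ix_{i-1}+\frac{w_i^2}q\Big). \tag{7.3}$$

By completing squares, the last bracket is at least $-qx_{i-1}^2$, and also at least $\frac{w_i^2}{2q}-2qx_{i-1}^2$. The first bound gives $\dot E_i\le(1+q)kx_{i-1}^2-kx_i^2$. As $E_i\ge0$, integration proves (4.7). The second bound gives

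$$\dot E_i\le(1+2q)kx_{i-1}^2-\Big(kx_i^2+\frac\sigma{2q}w_i^2\Big)-k\dot s_i^2. \tag{7.4}$$

Integrating (7.4) proves (4.8), because by the Cauchy–Schwarz inequality

$$y_i^2=(x_i-w_i)^2\le\frac{2qk+\sigma}{k\sigma}\Big(kx_i^2+\frac\sigma{2q}w_i^2\Big).$$

For (4.9), fix $t$ and let $B:=\max\big(|x_i(0)|,\sup_{[0,t]}|x_{i-1}|\big)$. Suppose $x_i(t)>B$, and let $\tau$ be the last time before $t$ with $x_i(\tau)\le B$. On $(\tau,t]$ we have $\dot s_i=x_{i-1}-x_i<0$, so $y_i(t)\le y_i(\tau)$. Therefore

$$x_i(t)\le x_i(\tau)+w_i(t)-w_i(\tau)\le B+|w_i(0)|,$$

since $w_i(t)$ and $w_i(\tau)$ both lie between $0$ and $w_i(0)$. The case $x_i(t)<-B$ is symmetric. Hence $|x_i(t)|\le B+|w_i(0)|$, and (4.9) follows from $|w_i(0)|\le|x_i(0)|+|y_i(0)|$. ◁

**Proof of Theorem 3:** The safe set is positively invariant by Theorem 2, and so is its closure by continuous dependence on initial data. The vector field is bounded on the closure, so these solutions are global. On the ring-road $\sum_i s_i$ is conserved. Thus $\Omega$ is positively invariant, and (7.4) holds on it.

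*Step 1: Summing over the vehicles.* Let $V:=\sum_{i=1}^nE_i$. Since $x_0=0$ or $x_0=x_n$, we have $\sum_{i=1}^n x_{i-1}^2\le|x|^2$, and (7.4) gives

$$\dot V\le2qk|x|^2-k|\dot s|^2-\frac\sigma{2q}|w|^2. \tag{7.5}$$

One of the numbers $x_0,\dots,x_n$ is at most $|w|$, and one is at least $-|w|$. On the open road, $x_0=0$ serves for both. On the ring-road, the spacings have mean $s^*$. Hence some $s_j\le s^*$, which gives $y_j\le0$ and $x_j\le w_j$, and some $s_l\ge s^*$, which gives $x_l\ge w_l$.

Any two of $x_0,\dots,x_n$ differ by at most $\sum_j|\dot s_j|\le\sqrt n\,|\dot s|$. It follows that $|x_i|\le\sqrt n\,|\dot s|+|w|$ for every $i$, and so

$$|\dot s|^2\ge\frac{|x|^2}{2n^2}-|w|^2.$$

Insert this in (7.5) and fix $q:=\sigma/(8kn^2)$. Then $2q\le1/(4n^2)$ and $\sigma/(2q)=4kn^2$, so

$$\dot V\le-\frac k{4n^2}\big(|x|^2+|w|^2\big). \tag{7.6}$$

*Step 2: From (7.6) to (5.1).* The three quotients

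$$\frac{P(s)}{(s-s^*)^2},\qquad\frac{(s-s^*)^2}{P(s)(1+P(s))},\qquad\frac{P(s)}{(1+P(s))(G(s)-v^*)^2}$$

are continuous on $[a,+\infty)\setminus\{s^*\}$. They have finite limits at $s^*$, because $0<g(s^*)<k$ and, as $s\to s^*$,

$$G(s)-v^*\sim g(s^*)(s-s^*),\qquad P(s)\sim(k-g(s^*))g(s^*)(s-s^*)^2.$$

They stay bounded as $s\to+\infty$, because $G(s)-v^*\to v_{\max}-v^*>0$, so that $P(s)/s$ eventually lies between two positive constants. Hence all three are bounded.

Combine these three bounds with $P(s_i)\le V$, $|w_i|\le|x_i|+g_{\max}|s_i-s^*|$ and $|y_i|\le|x_i|+|w_i|$. They give, in the same order, a constant $C>0$ such that on $\Omega$

$$V\le C|\xi|^2,\qquad|\xi|^2\le CV(1+V),\qquad V\le C(1+V)\big(|x|^2+|w|^2\big). \tag{7.7}$$

By (7.6) and the third inequality, $(1+V)\dot V\le-2cV$ with $c:=k/(8n^2C)$. Equivalently, $\frac d{dt}(Ve^V)\le-2c\,Ve^V$. The other two inequalities and $1+V\le e^V$ now yield

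$$|\xi(t)|^2\le CV(t)e^{V(t)}\le CV(0)e^{V(0)-2ct}\le C^2|\xi(0)|^2\exp\big(C|\xi(0)|^2-2ct\big),$$

which implies (5.1).

The right-hand side of (5.1) is a $KL$ function of $(|\xi(0)|,t)$, which gives global asymptotic stability. For $|\xi(0)|\le R$ it is at most $Ce^{CR^2}|\xi(0)|e^{-ct}$. This gives local exponential stability in case (a). It gives global exponential stability in case (b), where $\Omega$ is bounded. ◁

## 8. Concluding Remarks

The six theorems of [3] follow from the bounds (7.1), the decay equation (7.2) and the identity (7.3). Once the term $-k\dot s_i^2$ in (7.3) is kept, the string stability computation also proves stability, and the two roads differ only in the boundary condition used in Step 1. In particular, every controller (4.4) satisfying (4.1)–(4.3) exponentially stabilizes the uniform flow, on the closure of the safe set, on every ring-road with $L>n\lambda$. We have not tried to optimize the dependence of the constants in (5.1) on $n$.
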